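# How Much Non-Separable Kernels Can Improve Operator-Based Generalization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman and Perron–Frobenius (PF) bounds for multi-task deep learning have been worked out for separable kernels, and Mohammadigohari, Di Fatta, Nicosia and Pardalos propose going beyond them. We determine how much this can gain for networks whose first layer admits small shifts, rotations and dilations of the input. For $m$ tasks, $n$ samples and fixed input dimension, the largest improvement over the best separable Rademacher bound has order
$$\sqrt{\log n\cdot\log\Big(1+\frac{\min(m,n)}{\log n}\Big)}.$$
The limit holds at every depth and for arbitrary kernels in the layers, and an explicit example attains it. The gain is therefore at most of order $\log n$, however many tasks there are. For regression under polynomial eigenvalue decay, the gain is only a constant: a Sobolev kernel with a suitable output matrix reproduces the guarantee of the non-separable kernel.

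**Keywords:** Generalization bounds · Multi-task learning · Non-separable kernels · Perron–Frobenius operators · Rademacher complexity · Kernel refinement

## 1 Introduction

An operator-based bound writes a deep network as a product of linear operators applied to its last layer. This places the network in a ball of a vector-valued reproducing kernel Hilbert space (vvRKHS). If the ball has radius $\beta$ and the kernel satisfies $\operatorname{Tr}K(x,x)\le\kappa$, the Rademacher complexity of the class obeys
$$\widehat{\mathfrak R}^m_n(\mathcal F)\le\beta\sqrt{\kappa/n}.\tag{1}$$
Mohammadigohari et al. [1] prove bounds of this form for neural networks (Lemma 1 there) and for deep vvRKHSs (Proposition 1). They evaluate them for separable kernels $K=k\mathbf M$, and they propose refining the output matrix $\mathbf M$ to balance approximation and sampling errors (Remark 3). Their conclusion names the extension beyond separable kernels as future work.

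One might expect a large gain from that extension. A separable kernel couples the tasks in the same way at every location and frequency, whereas a general kernel can vary the coupling freely. We show that a trainable first layer removes almost all of this advantage. For $n\ge4$, put
$$\ell=\log_2n,\qquad \Phi(m,n)=\ell\,\log_2\Big(1+\frac{\min(m,n)}{\ell}\Big).$$
Thus $\Phi\asymp m$ for $m\le\ell$, and $\Phi\asymp\ell^2$ for $m\ge n$. Our contributions are the following.

- **A limit on the improvement.** Whatever kernels are used, (1) is at least $c\,\Phi^{-1/2}$ times the bound given by a separable space (Theorem 1).
- **A matching example.** For all $m$ and $n$, a translation-invariant kernel improves on every separable bound by a factor $c\sqrt\Phi$ (Theorem 2).
- **Sufficiency of output-matrix refinement.** In regression, the Sobolev kernels of [1] with a suitable output matrix match the polynomial rates of arbitrary kernels. The constant does not depend on $m$ (Theorem 3 and Corollary 1).

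Section 2 fixes notation and Section 3 states the assumptions. Section 4 treats Rademacher bounds, Section 5 treats kernel refinement, and Section 6 concludes.

### 1.1 Related works

**Operator-based bounds:** The method is due to Hashimoto et al. [5,6], and multi-task versions appear in [1,2]. The later treatment [3] also uses separable Sobolev and Brownian kernels. Examples in [4] show that multiplying the norms of separate factors can be loose. Our limit applies even when $\beta$ is the exact norm of the network.

**Non-separable kernels:** Learning methods and Rademacher bounds for matrix-valued kernels appear in [7,8], and refinement is studied in [9]. We know of no earlier comparison of separable and general kernels that uses a trainable first layer.

**Techniques:** Averaging kernels over transformations is standard [10]. Lemma 2 combines piecewise polynomial approximation [13] with the Rademacher–Menshov decomposition, in the form used for square variation in [11]. The lower bound uses the nuclear norm of a partial-sum matrix, as in discrepancy theory [12].

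## 2 Mathematical Preliminaries

### 2.1 Key notations and definitions

Let $B_r$ be the closed ball of radius $r$ about the origin in $\mathbb R^d$. Inputs lie in $\mathcal X=B_1$, and $\Omega=B_3$. The Fourier transform is unitary, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We write $\preceq$ for the positive semidefinite (p.s.d.) order.

For a p.s.d. operator $\Gamma$, define the ellipsoid
$$E(\Gamma)=\{w:\ |\langle w,\varphi\rangle|^2\le\langle\Gamma\varphi,\varphi\rangle\text{ for all }\varphi\}.$$
It is the image of the unit ball under $\Gamma^{1/2}$. For p.s.d. compact operators and $0<p\le1$, the McCarthy–Rotfel'd inequality [14] states that
$$\operatorname{Tr}\Big(\sum_i\Gamma_i\Big)^p\le\sum_i\operatorname{Tr}\Gamma_i^p.\tag{2}$$

A kernel $K$ with values in $\mathbb R^{m\times m}$ has a vvRKHS $\mathcal H_K$ with norm $\|\cdot\|_K$. Its integral operator on $L^2(\Omega;\mathbb R^m)$ is $T_K$. The unit ball of $\mathcal H_K$ restricts on $\Omega$ to $E(T_K)$.

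### 2.2 Vector-valued Sobolev spaces

For $s>d/2$, let $k_s$ be the reproducing kernel of $H^s(\mathbb R^d)$. For a p.s.d. matrix $\mathbf A$, the space of $k_s\mathbf A$ consists of the $H^s$ functions with values in the range of $\mathbf A$. Its norm is
$$\|w\|_{k_s\mathbf A}^2=\int\langle\xi\rangle^{2s}\,\hat w(\xi)^*\mathbf A^+\hat w(\xi)\,d\xi ,$$
where $\mathbf A^+$ is the pseudoinverse. The $i$-th eigenvalue of $k_s$ on $L^2(\mathcal X)$ is $O(i^{-2s/d})$ [13].

### 2.3 Vector-valued Rademacher complexity

Fix a sample $\mathbf x=(x_1,\dots,x_n)\in\mathcal X^n$, and let $u(\mathbf x)\in\mathbb R^n\otimes\mathbb R^m$ list the values of $u$ on it. With $\sigma$ uniform on $\{\pm1\}^{nm}$,
$$\widehat{\mathfrak R}^m_n(\mathcal F)=\frac1n\,\mathbb E\sup_{u\in\mathcal F}|\langle\sigma,u(\mathbf x)\rangle|.$$
If every $u(\mathbf x)$ lies in $E(\Gamma)$, Jensen's inequality bounds this by $\sqrt{\operatorname{Tr}\Gamma}/n$.

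**Definition 1 (best separable bound).** Let
$$\mathfrak S_{\mathbf x}(\mathcal F)=\inf\Big\{\tfrac1n\sqrt{\operatorname{Tr}\mathbf k\,\operatorname{Tr}\mathbf M}:\ u(\mathbf x)\in E(\mathbf k\otimes\mathbf M)\text{ for all }u\in\mathcal F\Big\},$$
where $\mathbf k\in\mathbb R^{n\times n}$ and $\mathbf M\in\mathbb R^{m\times m}$ are p.s.d.

This is the smallest bound obtainable by placing $\mathcal F$, on the sample, in a ball of a separable space. The radius of the ball is absorbed into $\mathbf k$.

## 3 Operator representation with a trainable first layer

Consider $u=f_L\circ\dots\circ f_1$, with matrix-valued kernels $K_1,\dots,K_L$ on the successive input spaces. The PF operator $\mathcal P_{f_j}$ sends $K_j(\cdot,x)y$ to $K_{j+1}(\cdot,f_j(x))y$. Write $K=K_1$. When these operators are bounded, the reproducing property gives
$$u=(\mathcal P_{f_{L-1}}\cdots\mathcal P_{f_1})^*f_L,\qquad \|u\|_K\le\|\mathcal P_{f_{L-1}}\cdots\mathcal P_{f_1}\|\,\|f_L\|_{K_L}.\tag{3}$$
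The Koopman formulation is the adjoint of this one. We use only the resulting bound on $\|u\|_K$, so the depth, the hidden widths and the hidden kernels are unrestricted.

A *similarity* is a map $g(x)=aRx+t$ with $a>0$, $R\in O(d)$ and $t\in\mathbb R^d$. Fix a compact neighbourhood $\mathcal N=\mathcal N^{-1}$ of the identity in this group. We take it small enough that $a\in[1/2,2]$ and $g(B_2)\subset\Omega$ for all $g\in\mathcal N$.

**Assumption 1.** The kernel $K$ is continuous, and $\operatorname{Tr}K(x,x)\le\kappa$ on $\Omega$.

**Assumption 2.** For all $u\in\mathcal F$ and $g\in\mathcal N$, we have $\|u\circ g\|_K\le\beta$.

Assumption 2 asks that the bound remain valid after a small change of the first layer. For the neural networks of [1], composing with $g$ replaces $\mathbf W_1$ by $a\mathbf W_1R$ and changes a bias. The biases in [1] are unconstrained, and the norm and determinant of $\mathbf W_1$ change by factors close to one. It therefore suffices that the right side of (3) be at most $\beta$ on this slightly larger class. For a deep vvRKHS, the change replaces $f_1$ by $f_1\circ g$.

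No invariance of $K$ or $\mathcal H_K$ is assumed. Below, $C$ and $c$ are positive constants depending only on $d$, $\mathcal N$ and, where it occurs, $s$.

## 4 Separable and non-separable Rademacher bounds

### 4.1 Upper bound on the gain

For $j\in\mathbb Z$, let $H_j$ be the Gram matrix of a band-limited kernel at length scale $2^{-j}$:
$$(H_j)_{ii'}=2^{-jd}\int_{|\eta|\le2^{j+2}}e^{\mathrm i\eta\cdot(x_i-x_{i'})}\,d\eta .$$
It is real and p.s.d., and $\operatorname{Tr}H_j\le Cn$. The first lemma reduces the task coupling to one matrix per scale.

**Lemma 1.** Under Assumptions 1 and 2, put $\mathbf M=\int_\Omega K(x,x)\,dx$. There are real p.s.d. matrices $\mathbf M_j$ with $\sum_{j\in\mathbb Z}\mathbf M_j=\mathbf M$ such that
$$u(\mathbf x)\in E\Big(C\beta^2\sum_jH_j\otimes\mathbf M_j\Big)\qquad\text{for all }u\in\mathcal F.$$

*Proof.* Take an orthonormal basis of $\mathcal H_K$, and let $\varphi_\nu$ be its elements multiplied by $\mathbf 1_\Omega$. Since $u=(u\circ g^{-1})\circ g$, we have
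$$\Big|\sum_iy_i^\top u(x_i)\Big|^2\le\beta^2\sum_\nu\Big|\sum_iy_i^\top\varphi_\nu(aRx_i+t)\Big|^2$$
for all $g\in\mathcal N$ and $y_1,\dots,y_n\in\mathbb R^m$.

Integrate over $\mathcal N$ against $da\,dR\,dt$, where $dR$ is Haar measure. The integrand is nonnegative, so we may enlarge the domain to $a\in[1/2,2]$, $R\in O(d)$ and $t\in\mathbb R^d$. By Plancherel's theorem in $t$, the left side is at most
$$C\beta^2\sum_\nu\int\!\!\int\!\!\int\Big|\sum_ie^{\mathrm i(aR^\top\xi)\cdot x_i}\,y_i^\top\hat\varphi_\nu(\xi)\Big|^2da\,dR\,d\xi .$$
If $2^j\le|\xi|<2^{j+1}$, the distribution of $aR^\top\xi$ is supported in $B_{2^{j+2}}$ and has density at most $C2^{-jd}$. This proves the inclusion with
$$\mathbf M_j=\sum_\nu\int_{2^j\le|\xi|<2^{j+1}}\hat\varphi_\nu(\xi)\hat\varphi_\nu(\xi)^*\,d\xi .$$
These matrices are real because the shells are symmetric. They sum to $\mathbf M$ by Plancherel's theorem. ∎

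We next dominate all the matrices $H_j$ by a single matrix, up to remainders of small trace.

**Lemma 2.** For every sample there is a p.s.d. matrix $Q$ with $\operatorname{Tr}Q\le Cn\ell$ and the following property. For all integers $b\ge1$ and $j$, there is a p.s.d. matrix $R_{j,b}$ with
$$H_j\preceq bQ+R_{j,b},\qquad\operatorname{Tr}R_{j,b}\le C2^{-b}n .$$
If $2^b\ge n$, one can take $R_{j,b}=0$.

*Proof.* For a half-open dyadic cube $D\subset\mathbb R^d$, let $I_D=\{i:x_i\in D\}$. Any two of these sets are nested or disjoint. We may therefore order the sample so that each $I_D$ is an interval of integers.

For $I\subset\{1,\dots,n\}$, let $\Pi_I$ be the orthogonal projection onto the space of vectors $(P(x_i)\mathbf 1_{i\in I})_i$, where $P$ is a polynomial of degree at most $d$. Its rank is at most $C$. Define
$$Q_0=\sum_J|J|\,\Pi_J,$$
where $J$ runs over the dyadic intervals of integers contained in $\{1,\dots,n\}$. Then $\operatorname{Tr}Q_0\le Cn\ell$.

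*Step 1: piecewise polynomials.* Split $I_D$ into its maximal dyadic subintervals, of which at most two have any given length. Keep those of length at least $2^{-b}|I_D|$. There are at most $2(b+1)$ of them. The remaining indices form a set $I_D'$ with $|I_D'|\le4\cdot2^{-b}|I_D|$, and this set is empty if $2^b\ge n$.

Let $\alpha\in\mathbb R^n$, and let $P$ have degree at most $d$ with $|P|\le\epsilon_D$ on $D$. Then
$$\Big|\sum_{i\in I_D}\alpha_iP(x_i)\Big|\le\epsilon_D\Big(\sum_{J\text{ kept}}\sqrt{|J|}\,|\Pi_J\alpha|+\sqrt{|I_D'|}\,|\Pi_{I_D'}\alpha|\Big).$$
Suppose that $w$ equals such a polynomial on each cube of side $2^{-l}$. Different cubes use different intervals $J$, so Cauchy–Schwarz gives
$$\Big|\sum_i\alpha_iw(x_i)\Big|^2\le C\Big(\sum_D\epsilon_D^2\Big)\,\alpha^\top(bQ_0+R_l')\alpha,\qquad R_l'=\sum_D|I_D'|\,\Pi_{I_D'}.\tag{4}$$
Both sums are over the cubes of side $2^{-l}$. In particular, $\operatorname{Tr}R_l'\le C2^{-b}n$.

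*Step 2: band-limited functions.* By Plancherel's theorem, $\alpha^\top H_j\alpha$ is a constant multiple of
$$\sup\Big\{\Big|\sum_i\alpha_iv(2^jx_i)\Big|^2:\ \|v\|_{L^2}\le1,\ \operatorname{supp}\hat v\subset B_4\Big\}.$$
Every Sobolev norm of such a $v$ is bounded. Sobolev embedding on the unit cubes therefore gives $\sum_D\|v\|^2_{C^{d+1}(D)}\le C$.

For $l\ge0$, define $v_l$ on each dyadic cube of side $2^{-l}$ as the degree-$d$ Taylor polynomial of $v$ at the centre. Set $v_{-1}=0$. Then $v=\sum_{l\ge0}(v_l-v_{l-1})$ pointwise. Taylor's theorem gives
$$\sum_{D\text{ of side }2^{-l}}\ \sup_D|v_l-v_{l-1}|^2\le C2^{ld}2^{-2l(d+1)}\le C2^{-3l}.$$
Apply (4) to $(v_l-v_{l-1})(2^j\cdot)$ and sum over $l$ by Cauchy–Schwarz. We obtain
$$H_j\preceq C\sum_{l\ge0}2^{-l}(bQ_0+R'_{j+l}),$$
which proves the lemma. ∎

**Theorem 1.** Under Assumptions 1 and 2, every sample $\mathbf x\in\mathcal X^n$ satisfies
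$$\mathfrak S_{\mathbf x}(\mathcal F)\le C\sqrt{\Phi(m,n)}\cdot\beta\sqrt{\kappa/n}.$$
The output matrix can be taken to be $\mathbf M=\int_\Omega K(x,x)\,dx$.

*Proof.* We have $\operatorname{Tr}\mathbf M\le C\kappa$. By Lemma 1, it suffices to find $\mathbf k$ with
$$\sum_jH_j\otimes\mathbf M_j\preceq\mathbf k\otimes\mathbf M,\qquad\operatorname{Tr}\mathbf k\le Cn\Phi .$$
Put $\theta_j=\operatorname{Tr}(\mathbf M^+\mathbf M_j)$. Then $\mathbf M_j\preceq\theta_j\mathbf M$ and $\sum_j\theta_j\le m$.

If $m\le\ell$, take $\mathbf k=\sum_j\theta_jH_j$. Its trace is at most $Cnm\le Cn\Phi$.

If $m>\ell$, Lemma 2 gives
$$\sum_jH_j\otimes\mathbf M_j\preceq bQ\otimes\mathbf M+\sum_jR_{j,b}\otimes\mathbf M_j\preceq\Big(bQ+\sum_j\theta_jR_{j,b}\Big)\otimes\mathbf M .$$
Let $\mathbf k$ be the matrix in parentheses, so that $\operatorname{Tr}\mathbf k\le Cn(b\ell+m2^{-b})$. For $m\le n$, the choice $b=\lceil\log_2(1+m/\ell)\rceil$ makes this at most $Cn\Phi$. For $m>n$, take $b=\lceil\ell\rceil$. The remainders then vanish, and $\operatorname{Tr}\mathbf k\le Cn\ell^2\le Cn\Phi$. ∎

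### 4.2 An example attaining the gain

**Theorem 2.** Fix $s>d/2$. For all $m\ge1$ and $n\ge4$, there are a translation-invariant kernel $K$ and a sample $\mathbf x\in\mathcal X^n$ with the following property. The unit ball $\mathcal F$ of $\mathcal H_K$ satisfies Assumptions 1 and 2 with $\kappa=\operatorname{Tr}K(0,0)$ and $\beta\le C$, and
$$\mathfrak S_{\mathbf x}(\mathcal F)\ge c\sqrt{\Phi(m,n)}\cdot\sqrt{\kappa/n}.$$

*Proof.* *Step 1: parameters.* If $m\le\ell$, put $q=2$ and $h=m$. Otherwise put $q=1+\lfloor\min(m,n)/\ell\rfloor$ and $h=\lfloor\ell/\log_2q\rfloor$. In both cases $q\ge2$, $h\ge1$, and
$$N:=q^h\le n,\qquad h(q-1)\le m,\qquad h\log^2q\ge c\,\Phi .\tag{5}$$

*Step 2: the kernel.* Index $h(q-1)$ of the tasks by pairs $(l,r)$ with $1\le l\le h$ and $1\le r<q$. Set $\rho_{l,r}=10^{-(lq-r+1)}$. Let $K$ be diagonal, with entry $k_s(x/\rho_{l,r},x'/\rho_{l,r})$ for task $(l,r)$ and zero for the other tasks. Then $\kappa\le Chq$.

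Rescaling the coordinates does not change the linear part of a similarity. Composition with $x\mapsto aRx+t$ therefore has norm at most $a^{-d/2}\max(1,a^s)$ on $\mathcal H_K$, as it does on $H^s$. This gives Assumption 2 with $\beta\le C$.

*Step 3: the sample.* For a word $\omega$ of length at most $h$ over $\{1,\dots,q\}$, let $x_\omega$ be the point on the first coordinate axis at position
$$\sum_l10^{-(lq-\omega_l+1)}.$$
We first treat the sample formed by the $N$ words of length $h$.

For a word $\pi$ of length $l-1$, let $I_{\pi,r}$ be the set of full words $\omega$ that extend $\pi$ and have $\omega_l\le r$. All our points have decimal digits $0$ and $1$. If $\omega\in I_{\pi,r}$, then $|x_\omega-x_\pi|\le\frac{10}9\rho_{l,r}$. Otherwise the two expansions differ at or before position $lq-r$, so $|x_\omega-x_\pi|\ge\frac{80}9\rho_{l,r}$.

Choose a smooth function $\psi$ that equals one on $B_2$ and vanishes outside $B_8$. The function $\psi((\cdot-x_\pi)/\rho_{l,r})$, placed in task $(l,r)$, has $K$-norm $\|\psi\|_{H^s}$. Its sample values form the indicator $\mathbf 1_{\pi,r}$ of $I_{\pi,r}$.

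Let $(\mathbf k,\mathbf M)$ be any pair allowed in Definition 1, and let $M_{l,r}$ be the diagonal entry of $\mathbf M$ for task $(l,r)$. We conclude that
$$\mathbf 1_{\pi,r}\mathbf 1_{\pi,r}^\top\preceq CM_{l,r}\,\mathbf k .\tag{6}$$

*Step 4: separating the levels.* Let $Z\subset\mathbb R^q$ be the subspace of vectors with sum zero. For $\pi$ of length $l-1$, define an isometry $J_\pi:Z\to\mathbb R^N$ by
$$(J_\pi z)(\omega)=q^{-(h-l)/2}\,z_{\omega_l}\,\mathbf 1[\omega\text{ extends }\pi].$$
The ranges of these maps, over all words $\pi$ of length less than $h$, are mutually orthogonal. Hence the operators $\mathbf k_l=\sum_{|\pi|=l-1}J_\pi^\top\mathbf kJ_\pi$ satisfy $\sum_l\operatorname{Tr}\mathbf k_l\le\operatorname{Tr}\mathbf k$.

Let $v_r$ be the projection onto $Z$ of the indicator of $\{1,\dots,r\}$. Then $J_\pi^\top\mathbf 1_{\pi,r}=q^{(h-l)/2}v_r$. Compress (6) by $J_\pi$ and sum over the $q^{l-1}$ words $\pi$ to get
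$$q^{h-1}v_rv_r^\top\preceq CM_{l,r}\,\mathbf k_l .$$
Thus $v_r=\mathbf k_l^{1/2}y_r$ for some $y_r$ with $|y_r|^2\le Cq^{1-h}M_{l,r}$.

Put $V=[v_1,\dots,v_{q-1}]$. The nuclear norm of a product is at most the product of the Frobenius norms, so
$$\|V\|_*\le Cq^{(1-h)/2}\Big(\operatorname{Tr}\mathbf k_l\sum_rM_{l,r}\Big)^{1/2}.$$
Summing over $l$ and applying Cauchy–Schwarz gives
$$\operatorname{Tr}\mathbf k\,\operatorname{Tr}\mathbf M\ge c\,h^2q^{h-1}\|V\|_*^2 .\tag{7}$$

*Step 5: the nuclear norm.* The matrix $V$ inverts the difference map $z\mapsto(z_r-z_{r+1})_{r<q}$ on $Z$. That map has singular values $2\sin(\pi i/2q)$ for $1\le i<q$. Therefore
$$\|V\|_*\ge\sum_{i<q}\frac{q}{\pi i}\ge\frac q\pi\log q .$$
By (5) and (7),
$$\operatorname{Tr}\mathbf k\,\operatorname{Tr}\mathbf M\ge cN(hq)(h\log^2q)\ge cN\kappa\Phi .$$

To obtain $n$ points, repeat this sample $\lfloor n/N\rfloor\ge n/(2N)$ times and fill the remaining places arbitrarily. The last inequality applies to the principal submatrix of $\mathbf k$ belonging to each copy. Summing over the copies gives $\operatorname{Tr}\mathbf k\,\operatorname{Tr}\mathbf M\ge cn\kappa\Phi$. ∎

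The class in Theorem 2 is also a class of networks, with one orthogonal affine layer followed by a final map of norm at most one. The PF operator of that layer has norm one, so (1) gives $\sqrt{\kappa/n}$. Every separable bound is larger by a factor $c\sqrt\Phi$, even if its kernel is chosen after seeing the sample.

**Remark 1 (biases alone are not enough).** Theorem 1 fails if Assumption 2 is required only for translations. Take $d=1$, $x_i=i/n$ and $m<n/2$. Let $K$ be diagonal with entries $\cos(2\pi j(x-x'))$ for $1\le j\le m$. Its unit ball is translation invariant, and $\kappa=m$.

The $m$ scalar Gram matrices have trace $n$ and mutually orthogonal ranges. For a pair allowed in Definition 1, the $j$-th of them is dominated by $M_{jj}\mathbf k$. Hence $\operatorname{Tr}\mathbf k\ge n\sum_jM_{jj}^{-1}$, and $\operatorname{Tr}\mathbf k\,\operatorname{Tr}\mathbf M\ge nm^2$. The gain is at least $\sqrt m$, which can be of order $\sqrt n$.

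## 5 Kernel refinement through the output matrix

The scalar kernel in Theorem 1 depends on the sample. We now fix a Sobolev kernel and adjust only the output matrix, as proposed in [1, Remark 3]. We compare kernels through approximation error and effective dimension, the quantities that govern ridge regression [15].

### 5.1 Approximation by a separable Sobolev space

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $T_K$. Fix $s>d/2$ and put $p=d/(2s)$. For every $\lambda>0$, there is a p.s.d. matrix $\mathbf A$ such that
$$\operatorname{Tr}\mathbf A^p\le C\sum_{\mu_i>\lambda}\mu_i^p\tag{8}$$
and
$$\sup_{u\in\mathcal F}\ \inf_w\Big(\|u-w\|^2_{L^2(\mathcal X)}+\lambda\|w\|_{k_s\mathbf A}^2\Big)\le C\beta^2\lambda .\tag{9}$$

*Proof.* By scaling $\mathcal F$, assume $\beta=1$. Write $\tau=\sum_{\mu_i>\lambda}\mu_i^p$. Choose a smooth cutoff $\zeta$ that equals one on $\mathcal X$ and is supported in $B_2$. For $u\in\mathcal F$, put $v=\zeta u$.

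We work in $L^2(\mathbb T^d;\mathbb C^m)$, where the torus $\mathbb T^d=[-\pi,\pi)^d$ contains $\Omega$. Its orthonormal characters are denoted by $e_z$, $z\in\mathbb Z^d$.

*Step 1: enlarging the family of transformations.* Let $T'$ be the part of $T_K$ with eigenvalues above $\lambda$, extended by zero. For $g\in\mathcal N$, the function $\mathbf 1_\Omega(u\circ g)$ lies in $E(T'+\lambda I)$.

Fix $\nu>d/p$. The function $\zeta\circ g$ is supported in $\Omega$ and has uniformly bounded derivatives. Its Fourier coefficients $c_z$ therefore satisfy $\sum_z\langle z\rangle^\nu|c_z|^2\le C$. Let $U_z$ be multiplication by $e^{\mathrm iz\cdot x}$. Cauchy–Schwarz in $z$ shows that
$$v\circ g\in E(\Gamma_1+C\lambda I),\qquad\Gamma_1=C\sum_z\langle z\rangle^{-\nu}U_zT'U_z^* .$$
By (2), $\operatorname{Tr}\Gamma_1^p\le C\tau$.

Now consider the compact set of similarities
$$g(x)=aR(x+t),\qquad a\in[2,8\sqrt d],\quad R\in O(d),\quad t\in[-\pi,\pi]^d.\tag{10}$$
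It is covered by finitely many sets $\mathcal Ng_i$. Let $V_i$ be the bounded operator that sends $w$ to the periodization of $(\mathbf 1_\Omega w)\circ g_i$. Put $\Gamma=\sum_iV_i\Gamma_1V_i^*$.

This operator commutes with complex conjugation, and $\operatorname{Tr}\Gamma^p\le C\tau$ by (2). For every $g$ in (10), the periodization $w_g$ of $v\circ g$ satisfies
$$\langle w_g,(\Gamma+\lambda'I)^{-1}w_g\rangle\le1,\qquad\lambda'=C\lambda .\tag{11}$$

*Step 2: averaging.* Define positive definite matrices $W(z)$ by
$$y^*W(z)y=\langle e_zy,(\Gamma+\lambda'I)^{-1}e_zy\rangle .$$
Averaging (11) over $t$ removes the cross terms and leaves
$$a^{-2d}\sum_z\hat v(Rz/a)^*\,W(z)\,\hat v(Rz/a)\le1 .$$

For $j\ge0$, set
$$Z_j=\{z\in\mathbb Z^d:2^j\le|z|_\infty<2^{j+1}\},\qquad S_j=\{\xi\in\mathbb R^d:2^{j-2}\le|\xi|<2^{j-1}\}.$$
Let $W_j$ be the average of $W(z)$ over $Z_j$. It is real because $Z_j=-Z_j$.

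For $z\in Z_j$ and uniformly distributed $(a,R)$, the point $Rz/a$ has density at least $c2^{-jd}$ on $S_j$. Since $|Z_j|\ge2^{jd}$, averaging over $(a,R)$ yields
$$\sum_{j\ge0}\int_{S_j}\hat v^*W_j\hat v\,d\xi\le C.\tag{12}$$

*Step 3: the output matrix.* The function $\phi(t)=(t^{-p}-\lambda'^p)_+$ is convex on $(0,\infty)$. Let $y$ run through an orthonormal eigenbasis of $W_j$. Jensen's inequality, applied to the average over $Z_j$ and then to spectral measures, gives
$$|Z_j|\,\phi(y^\top W_jy)\le\sum_{z\in Z_j}\big\langle e_zy,\ \phi\big((\Gamma+\lambda'I)^{-1}\big)e_zy\big\rangle .$$
The vectors $e_zy$ are orthonormal across all $j$, $z$ and $y$. Hence
$$\sum_j2^{jd}\operatorname{Tr}\phi(W_j)\le\operatorname{Tr}\big((\Gamma+\lambda'I)^p-\lambda'^pI\big)\le\operatorname{Tr}\Gamma^p\le C\tau .$$

Let $\mathbf A_j$ be the part of $W_j^{-1}$ with eigenvalues above $2\lambda'$. Then
$$W_j^{-1}\preceq2\lambda'I+\mathbf A_j,\qquad(1-2^{-p})\operatorname{Tr}\mathbf A_j^p\le\operatorname{Tr}\phi(W_j).$$
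Define $\mathbf A=\sum_j4^{sj}\mathbf A_j$, which does not depend on $u$. Since $4^{sp}=2^d$, the series converges, and (2) gives (8).

*Step 4: approximation.* Put $D(\xi)=(\lambda I+\langle\xi\rangle^{-2s}\mathbf A)^{-1}$. On $S_j$ we have $D(\xi)\preceq CW_j$. Thus (12) gives
$$\int_{|\xi|\ge1/4}\hat v^*D\hat v\,d\xi\le C .$$

A scalar function supported in $B_2$ has at most a fraction $(2\pi)^{-d}|B_2||B_{1/4}|<1/2$ of its squared $L^2$ norm at frequencies $|\xi|<1/4$. In an eigenbasis of $\mathbf A$, the matrix $D(\xi)$ is diagonal with entries nondecreasing in $|\xi|$. So the integral over $|\xi|<1/4$ is no larger than the one just bounded.

Finally, minimizing at each frequency gives
$$\inf_w\big(\|v-w\|_{L^2(\mathbb R^d)}^2+\lambda\|w\|_{k_s\mathbf A}^2\big)=\lambda\int\hat v^*D\hat v\,d\xi\le C\lambda .$$
Since $v=u$ on $\mathcal X$, this proves (9). ∎

### 5.2 Risk of the refined estimator

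We state the statistical consequence in the Gaussian white-noise model. One observes $Y=u+n^{-1/2}\dot W$ on $\mathcal X$, where $\dot W$ is standard $\mathbb R^m$-valued white noise. If $T$ is the integral operator of a kernel on $L^2(\mathcal X;\mathbb R^m)$, its ridge estimator is $\tilde u=T(T+\lambda I)^{-1}Y$.

**Corollary 1.** Let Assumptions 1 and 2 hold, and suppose that $\mu_i\le\Lambda i^{-\gamma}$ for some $\gamma>1$. Fix $s>\gamma d/2$. For suitable $\mathbf A$ and $\lambda$, the ridge estimator with the separable kernel $k_s\mathbf A$ satisfies
$$\sup_{u\in\mathcal F}\mathbb E\|\tilde u-u\|^2_{L^2(\mathcal X)}\le C'(\Lambda\beta^2)^{1/(\gamma+1)}\,n^{-\gamma/(\gamma+1)}.\tag{13}$$
The constant $C'$ depends only on $d$, $s$, $\gamma$ and $\mathcal N$.

*Proof.* Take $\mathbf A$ from Theorem 3. The squared bias is at most $\lambda\langle u,(T+\lambda I)^{-1}u\rangle$, which equals the infimum in (9).

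The variance is at most $n^{-1}\operatorname{Tr}\big(T(T+\lambda I)^{-1}\big)$. The eigenvalues of $T$ are products of those of $\mathbf A$ and $k_s$. Since $p\gamma<1$, inequality (8) gives
$$\operatorname{Tr}\big(T(T+\lambda I)^{-1}\big)\le C\lambda^{-p}\operatorname{Tr}\mathbf A^p\le C\sum_{\mu_i>\lambda}(\mu_i/\lambda)^p\le\frac{C}{1-p\gamma}(\Lambda/\lambda)^{1/\gamma}.$$
Choose $\lambda$ so that $\beta^2\lambda=(\Lambda/\lambda)^{1/\gamma}/n$. ∎

**Remark 2.** If $\mu_i\asymp\Lambda i^{-\gamma}$ and $\Lambda\beta^2n\ge1$, the right side of (13) has the order of the minimax risk over the radius-$\beta$ ball of $\mathcal H_K$ [16, Chapter 3]. In this case, no estimator can derive a better guarantee from membership in that ball, apart from a constant factor. That factor does not grow with the number of tasks.

## 6 Conclusion

For networks with a trainable first layer, non-separable kernels improve the bound (1) over the best separable bound by at most a factor of order $\sqrt{\Phi(m,n)}$, and this order is attained. For regression with polynomial eigenvalue decay, changing the output matrix of a Sobolev kernel already gives the same guarantee as a general kernel.

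Three limits of the results should be noted. The constants depend on the input dimension. The separable spaces we construct contain the whole network, and we do not claim a separable factorization layer by layer. Finally, Assumption 2 is a norm bound that holds beyond the given sample. It does not cover non-separable bounds in which the PF norm is controlled only on the span of one fixed sample.

## References

1. M. Mohammadigohari, G. Di Fatta, G. Nicosia, P. M. Pardalos. Operator-based generalization bound for deep learning: insights on multi-task learning. arXiv:2512.19184 (2025).
2. M. Mohammadigohari, G. Di Fatta, G. Nicosia, P. M. Pardalos. On the Koopman-based generalization bounds for multi-task deep learning. arXiv:2512.19199 (2025).
3. M. Mohammadigohari, T. Borsani, G. Di Fatta. Operator-theoretic generalization bounds for multitask deep learning. arXiv:2608.15982 (2026).
4. M. Mohammadigohari. Trace-norm geometry of composed multitask predictors. arXiv:2609.29520 (2026).
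5. Y. Hashimoto, M. Ikeda, H. Kadri. Deep learning with kernels through RKHM and the Perron–Frobenius operator. NeurIPS (2023).
6. Y. Hashimoto, S. Sonoda, I. Ishikawa, A. Nitanda, T. Suzuki. Koopman-based generalization bound: new aspect for full-rank weights. ICLR (2024).
7. R. Huusari, H. Kadri. Entangled kernels – beyond separability. JMLR 22 (2021).
8. V. Sindhwani, H. Q. Minh, A. Lozano. Scalable matrix-valued kernel learning for high-dimensional nonlinear multivariate regression and Granger causality. UAI (2013).
9. H. Zhang, Y. Xu, Q. Zhang. Refinement of operator-valued reproducing kernels. JMLR 13 (2012).
10. B. Haasdonk, H. Burkhardt. Invariant kernel functions for pattern analysis and machine learning. Machine Learning 68 (2007).
11. A. Lewko, M. Lewko. Estimates for the square variation of partial sums of Fourier series and their rearrangements. J. Funct. Anal. 262 (2012).
12. J. Matoušek, A. Nikolov, K. Talwar. Factorization norms and hereditary discrepancy. IMRN (2020).
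13. M. Š. Birman, M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Mat. Sb. 73 (1967).
14. C. A. McCarthy. $c_p$. Israel J. Math. 5 (1967).
15. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. Found. Comput. Math. 7 (2007).
16. A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer (2009).
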